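# Exponentially small coverage error for a randomized stationary bootstrap of associated sequences with geometric covariance decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary associated sequence with continuous marginal distribution function $F$ and geometrically decaying covariances $\mathrm{Cov}(F(X_0),F(X_r))$. We construct a randomized estimator of $F$, on a given grid of at most $n^2$ points, that is within $o_P(n^{-1/2})$ of the empirical distribution function. Given a discretized pilot part of the sample, the law of its normalized error equals a smoothed stationary bootstrap law up to $\exp(-\sqrt n/\log^{45}n)$ in expected total variation. This yields simultaneous confidence bands with at most that coverage error and, for a fine grid, the usual first-order width. The exponent is optimal up to the logarithm: every root-$n$ one-sided confidence limit has worst-case coverage error at least $\exp(-C\sqrt n)$. For decay $\exp(-cr^\gamma)$, $0<\gamma<1$, the same results hold with $n^{\gamma/2}$ in place of $\sqrt n$. The upper bounds also hold under strong mixing at these rates.

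*2020 Mathematics Subject Classification.* Primary 62G09; Secondary 62G15, 62G30, 62M10.

*Key words and phrases.* Stationary bootstrap, empirical process, associated random variables, coverage error, confidence band.

## 1. Introduction, notations and assumptions

Suppose that $X_1,\dots,X_n$ are observed from a stationary sequence $\{X_i,\ i\in\mathbb Z\}$ with marginal distribution function $F$. Write
$$F_n(t)=\frac1n\sum_{i=1}^n\mathbb I(X_i\le t),\qquad G_n(t)=\sqrt n\,[F_n(t)-F(t)].$$
The sequence is *associated* [5] if any two bounded, coordinatewise nondecreasing functions of finitely many $X_i$ have nonnegative covariance. For associated sequences with polynomially decaying covariances, convergence of $G_n$ to a Gaussian process $G$ was proved in [22], [20] and [12].

The law of $G$ involves all bivariate distributions of the sequence, so inference on $F$ is usually based on resampling. Peligrad [16] treated the moving-block bootstrap. Politis and Romano introduced the stationary bootstrap in [17] and studied it under strong mixing in [18]. Hwang [8] studied it under association, with applications to quantiles and mean residual life.

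Such limit theorems say that coverage errors tend to zero, but not how small they can be made. For smooth functions of means under geometric mixing, the studentized block bootstrap has error about $n^{-3/4}$ [6], and a double block bootstrap has coverage error $O(n^{-2/3})$ [10]; see also [1]. For independent data, each bootstrap iteration gains a further power of $n$ [7], and second-order accuracy is available for high-dimensional maxima [9]. All of these rates are polynomial. We know of no published faster rate for first-order efficient nonparametric inference from a time series.

This paper shows that the attainable error is governed by the dependence at lag about $\sqrt n$. Under geometric decay, the best error of one-sided root-$n$ inference is $\exp(-n^{1/2+o(1)})$. To attain it, we leave the smoothed bootstrap law uncorrected and move the estimator by $o_P(n^{-1/2})$, so that its error follows that law.

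The idea is the following identity. If $y_1,y_2,\dots$ are independent vectors with mean $\mu/k$, and $N$ is an independent Poisson variable with mean $k$, then formally
$$E\prod_{j=1}^N(1-y_j\cdot\nabla)=\exp(-\mu\cdot\nabla). \tag{1}$$
The right side is translation by $\mu$, whatever the other features of the laws of the $y_j$. We apply the random operator on the left to the bootstrap density and draw the estimator from the result. The main task is to show that this result is almost nonnegative and is concentrated near the ordinary estimator, in a dimension growing like a power of $n$.

We now give the construction. It depends on an integer $h=h_n$, a parameter $p=p_n\in(0,1)$ and a grid $t_1<\dots<t_d$. Put $t_0=-\infty$ and $t_{d+1}=\infty$. Functions restricted to the grid are identified with vectors in $\mathbb R^d$.

*Coordinates.* For $1\le a\le d$, let $a^-$ be obtained from $a$ by replacing its lowest binary digit 1 by 0. Define
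$$u_a(x)=\mathbb I(t_{a^-}<x\le t_a),\qquad (\mathsf Tv)_a=v_a+v_{a^-}+v_{(a^-)^-}+\cdots,$$
where the sum stops before index 0. The map $\mathsf T$ is invertible and $(\mathsf Tu(x))_a=\mathbb I(x\le t_a)$. Intervals $(a^-,a]$ of equal length are disjoint. Hence, if $h\ge1+\log_2d$,
$$|u(x)|_1\le h,\qquad |\mathsf Tv|_\infty\le h|v|_\infty,\qquad |\mathsf Tv|_\infty^2\le h|v|_2^2. \tag{2}$$

*Blocks.* Put
$$n_0=\lceil n/h^5\rceil,\qquad g=\lceil\sqrt n/h^{22}\rceil,\qquad \ell=h^5g,$$
$$\bar k=\lfloor (n-n_0)/(g+\ell)\rfloor,\qquad k=\lfloor(1-h^{-5})\bar k\rfloor,\qquad m=k\ell .$$
The first $n_0$ observations form the *pilot*, and $\bar u$ is the pilot average of $u(X_i)$. For $j\le\bar k$, let $B_j$ be the $\ell$ consecutive indices ending at $n_0+j(g+\ell)$, and set
$$y_j=m^{-1/2}\sum_{i\in B_j}\{u(X_i)-\bar u\}.$$

*Bootstrap.* Arrange the pilot on a circle. Concatenate independent blocks with uniform starting points and geometric lengths of mean $1/p$, and keep the first $m$ values $X_1^*,\dots,X_m^*$. Let $S^*=m^{-1/2}\sum_{i\le m}\{u(X_i^*)-\bar u\}$. Then $\mathsf TS^*$ is the stationary bootstrap empirical process on the grid. Let $\omega$ be an independent vector with density
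$$\rho(w)=\prod_{a=1}^d\rho_1(w_a),\qquad \rho_1(w)\propto\varphi(h^2w)^h,\qquad \varphi(w)=\frac{w-\sin w}{w^3}.$$
Given the data, let $q^*$ be the density of $S^*+\omega$, and let $\nu_n^*$ be the law of $\mathsf TS^*+\mathsf T\omega$. Bootstrap expectation is written $E^*$.

*Estimator.* Let $N$ be Poisson with mean $k$, independent of the data. Define
$$q=\prod_{j=1}^{\min(N,\bar k)}(1-y_j\cdot\nabla)\,q^*,\qquad \tilde q=q^+\Big/\int q^+ . \tag{3}$$
The derivatives of $\rho$ are integrable, so $\int q=1$ and $\tilde q$ is well defined. Draw $Z$ from $\tilde q$ and put, on the grid,
$$\tilde F_n=\mathsf T(\bar u+m^{-1/2}Z),\qquad \tilde G_n=\sqrt m\,(\tilde F_n-F).$$

Fix $K\ge1$ and a nondecreasing function $\psi:[1,\infty)\to(0,\infty)$ such that $\psi(r)/r$ is nonincreasing. Our assumptions are as follows.

**(A1):** $\{X_i\}$ is stationary and $F$ is continuous. Either the sequence is associated and $\mathrm{Cov}(F(X_0),F(X_r))\le Ke^{-\psi(r)}$ for $r\ge1$, or its strong mixing coefficients are at most $Ke^{-\psi(r)}$.

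**(A2):** The grid is nonrandom with $1\le d\le n^2$, and for all large $n$,
$$h\ge10\log n,\qquad \psi(h)\ge100\log n,\qquad h^{19}n^{-1/2}\le p\le h^{-11}.$$

For $\psi(r)=cr^\gamma$ with $0<\gamma\le1$, one may take $h=\lceil(\log n)^{2/\gamma}\rceil$ and $p=n^{-\varrho}$ with any $\varrho\in(0,1/2)$. In general, (A2) implies
$$h^{30}\le\sqrt n,\quad g\ge h^8,\quad n/\ell^2\sim h^{34},\quad p\ell\ge h^2,\quad m=n\{1-O(h^{-5})\}. \tag{4}$$

Several ingredients are borrowed. Identity (1) is an operator form of the Poisson estimator of an exponential; see [3]. Products $\prod(1+ity_j)$ underlie McLeish's central limit theorem [13]. Sampling from the positive part of a signed kernel is used in [11] to transform one statistical model into another. Noise in dyadic coordinates comes from differential privacy [4]. The lower bound is a quantitative, dependent-data form of the contamination argument of Bahadur and Savage [2]. The problem was suggested by [8], but no result of that paper is used.

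Section 2 states the theorems and the lemmas behind them. Section 3 gives applications, Section 4 contains the proofs, and Section 5 collects auxiliary inequalities.

## 2. Main results

Let $\xi_i=\#\{a\in\{1,\dots,d\}:t_a<X_i\}$, so that $u(X_i)$ is a function of $\xi_i$. Put
$$\mathcal F_j=\sigma\{\xi_i:1\le i\le n_0+j(g+\ell)\}.$$
The law $\nu_n^*$ is $\mathcal F_0$-measurable. Except in the lower bound, constants $C$ and the meaning of "large $n$" depend only on $K$, $\psi$ and the sequences $h_n,p_n$.

**Theorem 2.1.** *Under (A1) and (A2), the following hold uniformly over the sequences and grids allowed there.*

(a) *For large $n$,*
$$E\,d_{TV}\big(\mathcal L(\tilde G_n\mid\mathcal F_0),\ \nu_n^*\big)\le\varepsilon_n:=\exp\Big\{-\tfrac1{25}\,\psi\big(\sqrt n/h^{22}\big)\Big\}.$$
*In particular, $|P(\tilde G_n\in A)-\tau|\le\varepsilon_n$ for every $\mathcal F_0$-measurable choice of a Borel set $A\subset\mathbb R^d$ with $\nu_n^*(A)=\tau$.*

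(b) *Both $\sqrt n\,|\tilde F_n-F_n|_\infty$ and $|\mathsf T\omega|_\infty$ tend to zero in probability.*

(c) *$d_{TV}(\nu_n^*,\mathcal L(\tilde G_n))\to0$ in probability.*

The next theorem shows that the lag $\sqrt n$ limits every one-sided procedure.

**Theorem 2.2.** *Let $\tau\in(0,1)$, and let $\mathcal T_n\subset\mathbb R$ be countable sets containing $1/2$. Let $U_n(t)$, $t\in\mathcal T_n$, be possibly randomized statistics. Suppose that, for some $A>0$ and independent uniform observations on $[0,1]$,*
$$\limsup_{n\to\infty}P\big(U_n(1/2)>1/2+A/\sqrt n\big)<\tau. \tag{5}$$
*Then there are $c,C>0$ such that, for large $n$,*
$$\sup\big|P\big(F(t)\le U_n(t)\text{ for all }t\in\mathcal T_n\big)-\tau\big|\ge c\min\big\{1,\sqrt n\,e^{-\psi(C\sqrt n)}\big\},$$
*where the supremum is over the associated sequences in (A1).*

The point $1/2$ can be replaced by any other by translation.

**Corollary 2.3.** *Let $\psi(r)=cr^\gamma$ with $0<\gamma\le1$, and consider the associated sequences in (A1). Among upper confidence limits $U_n$ for $F(1/2)$ of nominal level $\tau\in(0,1)$ such that $U_n-F(1/2)=O_P(n^{-1/2})$ for each of these sequences:*

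(a) *there is one whose worst-case coverage error is at most $\exp(-n^{\gamma/2}/\log^{45}n)$ for large $n$;*

(b) *each one has worst-case coverage error at least $\exp(-Cn^{\gamma/2})$ for some $C$ and large $n$.*

Theorem 2.1 rests on four lemmas, stated under (A1) and (A2) for large $n$. Let $\alpha(r)$ be the maximum over $j$ of the strong mixing coefficient between $(\xi_1,\dots,\xi_j)$ and $(\xi_{j+r},\dots,\xi_n)$.

**Lemma 2.4.** *For $r\ge h$ we have $\alpha(r)\le e^{-\psi(r)/4}\le n^{-25}$.*

For a real function $f$ on $\{0,\dots,d\}$ and an integer interval $I\subset[1,n]$, let
$$Y_I=|I|^{-1/2}\sum_{i\in I}\{f(\xi_i)-Ef(\xi_i)\},\qquad \sigma^2_{|I|}(f)=EY_I^2 .$$

**Lemma 2.5.** *Let $|f|\le1$.*

(a) *For $A\subset\{1,\dots,n\}$ and $L\le\ell$,*
$$\mathrm{Var}\sum_{i\in A}f(\xi_i)\le Ch|A|,\qquad |\sigma_L^2(f)-\sigma_\ell^2(f)|\le Ch^2/L .$$

(b) *Let $w_I\ge0$ be nonrandom weights on intervals of length at most $\ell$. Suppose that, for every integer $s$, the intervals with left endpoint in $(s\ell,(s+1)\ell]$ have total weight at most $2h^5\ell/n$. Then each of*
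$$\Big|\sum_Iw_IY_I\Big|\qquad\text{and}\qquad\Big|\sum_Iw_I(Y_I^2-EY_I^2)\Big|$$
*exceeds $h^{-10}$ with probability at most $Cn^2e^{-0.24\psi(\ell)}$.*

The characteristic function $\hat\rho$ of $\rho$ is supported in $[-h^3,h^3]^d$; see (9) below. For an entire function $M$ on $\mathbb C^d$, define
$$\mathcal K[M](w)=(2\pi)^{-d}\int e^{-it\cdot w}M(it)\hat\rho(t)\,dt .$$
Dot products involve no complex conjugation. Multiplying $M$ by $z_a$ applies $-\partial_a$ to $\mathcal K[M]$. Multiplying $M$ by an entire moment generating function convolves $\mathcal K[M]$ with the corresponding law.

**Lemma 2.6.** *There is an absolute constant $C_0\ge1$ with the following property. Let $R=3C_0h^3$, and let $\zeta$ be uniform on the torus $\{z\in\mathbb C^d:|z_a|=R\text{ for all }a\}$. If $M$ is entire with real Taylor coefficients, and $\Gamma$ is the moment generating function of a possibly degenerate Gaussian law, then*
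$$\int|\mathcal K[\Gamma M]|\le E_\zeta|M(\zeta)|,\qquad \int\mathcal K[\Gamma M]^-\le E_\zeta(\mathrm{Re}\,M(\zeta))^- . \tag{6}$$
*Moreover, $P(|\mathsf T\omega|_\infty>10/h)\to0$.*

Let $\Sigma$ be the covariance matrix of $\ell^{-1/2}\sum_{i=1}^{\ell}u(X_i)$. Put $k_+=\lfloor(1+h^{-10})k\rfloor$, so that $k_++1\le\bar k$ for large $n$. Set
$$M^*(z)=E^*e^{z\cdot S^*},\qquad \Pi_j(z)=\prod_{i=1}^j(1+z\cdot y_i),\qquad S_j=\sum_{i=1}^jy_i .$$
Thus $q^*=\mathcal K[M^*]$, and $q=\mathcal K[M^*\Pi_N]$ when $N\le\bar k$. Define the $\mathcal F_j$-measurable entire function $D_j$ by
$$M^*(z)\Pi_j(z)=\exp\Big\{z\cdot S_j+\tfrac12(1-j/k)^+\,z\cdot\Sigma z\Big\}\,D_j(z). \tag{7}$$

**Lemma 2.7.** *There is an event $\Omega_0$, determined by the data, with $P(\Omega_0^c)\le e^{-\psi(\ell)/10}$, on which*
$$E_\zeta|D_j(\zeta)-1|\le Ch^{-1/2},\qquad E_\zeta(\mathrm{Re}\,D_j(\zeta))^-\le2e^{-\psi(\ell)/20}\qquad(0\le j\le k_+). \tag{8}$$

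Lemma 2.4 gives Lemma 2.5, which gives Lemma 2.7. Lemma 2.6 then turns (8) into bounds on densities, with no loss in the dimension. A stopped version of (1) completes the proof of Theorem 2.1. That proof uses (A1) only through stationarity and the conclusion of Lemma 2.4.

*Remark 2.8.* Theorem 2.1 concerns the randomized estimator $\tilde F_n$, not the ordinary bootstrap of $F_n$. The powers of $h$ are not optimized, and we make no claim about moderate sample sizes or the cost of sampling from (3). The lower bound is proved for one-sided procedures only.

The dependence condition is stronger than that of [8], and the mean block length is below $\sqrt n$ rather than above it. By Theorem 2.2, exponential accuracy in Theorem 2.1 is impossible under polynomial decay. For $\psi(r)=b\log(1+r)$ with $b>6000$, the choice $h=\lceil n^{100/b}\rceil$, $p=h^{-11}$ gives $\varepsilon_n=O(n^{88-b/50})$. We do not claim that this power is sharp.

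## 3. Applications

Fix a nominal level $\tau\in(0,1)$.

### 3.1. Confidence bands for the distribution function and the quantiles

Let $c^*$ be the $\tau$-quantile of $|\cdot|_\infty$ under $\nu_n^*$. With $\tilde F_n(t_0)=0$ and $\tilde F_n(t_{d+1})=1$, define
$$\underline F(t)=\tilde F_n(t_a)-c^*/\sqrt m\quad(t_a\le t<t_{a+1}),\qquad \overline F(t)=\tilde F_n(t_a)+c^*/\sqrt m\quad(t_{a-1}<t\le t_a).$$

**Theorem 3.1.** *Assume (A1) and (A2).*

(a) *For large $n$, $\big|P(\underline F(t)\le F(t)\le\overline F(t)\text{ for all }t\in\mathbb R)-\tau\big|\le\varepsilon_n$.*

(b) *Suppose that $\max_{0\le a\le d}\{F(t_{a+1})-F(t_a)\}=o(n^{-1/2})$ and that the limit $G$ is not identically zero. Let $c_\tau$ be the $\tau$-quantile of $\sup_t|G(t)|$. Then the two boundaries equal $F_n\pm c_\tau/\sqrt n+o_P(n^{-1/2})$, uniformly on $\mathbb R$.*

If $F$ has a bounded density and finite variance, the grid of spacing $1/n$ on $[-\sqrt n,\sqrt n]$ satisfies the condition in (b). Read horizontally, the band is a simultaneous confidence region for all quantiles.

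### 3.2. Mean residual life

Suppose that the lifetimes $X_i$ lie in a known interval $[0,b]$. Fix an age $x\ge0$ with $F(x)<1$, and let $M_F(x)=E(X_0-x\mid X_0>x)$. Using independent uniform variables $V_i$ on $[0,1]$, put
$$X_i'=\mathbb I(X_i>x)+\mathbb I\{X_i>x+(b-x)V_i\}.$$
Apply the construction of Section 1 to $\{X_i'\}$ with the grid $\{0,1\}$, obtaining $\tilde F_n'$ and its bootstrap law. Let $c^*(v)$ be the $\tau$-quantile of $(w_1,w_2)\mapsto|vw_1-w_2|$ under that law, and define
$$\mathcal I_n=\Big\{(b-x)v:\ v\in[0,1],\ \sqrt m\,\big|1-\tilde F_n'(1)-v\{1-\tilde F_n'(0)\}\big|\le c^*(v)\Big\}.$$

**Theorem 3.2.** *In this setting, under (A1) and (A2), $|P(M_F(x)\in\mathcal I_n)-\tau|\le\varepsilon_n$ for large $n$, and $\mathcal I_n$ has diameter $O_P(n^{-1/2})$.*

## 4. Proofs

*Proof of Lemma 2.4.* The strongly mixing case is immediate. In the associated case we use two standard arguments; compare [15] and [22]. The function
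$$H_r(v,w)=P(F(X_0)\le v,\ F(X_r)\le w)-vw$$
is nonnegative, is 1-Lipschitz in each variable, and vanishes on the boundary of $[0,1]^2$. By Hoeffding's identity its integral is $\mathrm{Cov}(F(X_0),F(X_r))$. Comparison with a pyramid shows that this integral is at least $\frac23(\sup H_r)^3$. Therefore
$$\mathrm{Cov}(\xi_0,\xi_r)\le d^2\sup H_r\le Cd^2e^{-\psi(r)/3}.$$

Let $A$ and $A'$ be events determined by $(\xi_1,\dots,\xi_j)$ and $(\xi_{j+r},\dots,\xi_n)$. Let $W$ and $W'$ be the sums of these two groups of variables. Since the $\xi_i$ are integers, $W\pm\mathbb I_A$ and $W'\pm\mathbb I_{A'}$ are nondecreasing functions of the observations. Adding the resulting covariance inequalities in pairs gives
$$|\mathrm{Cov}(\mathbb I_A,\mathbb I_{A'})|\le\mathrm{Cov}(W,W')\le Cn^6e^{-\psi(r)/3}.$$
For $r\ge h$ and large $n$, (A2) gives $Cn^6\le e^{\psi(r)/12}$. □

*Proof of Lemma 2.5.* By Lemmas 2.4 and 5.1, the lag-$r$ covariance of $f(\xi_i)$ is bounded in modulus by 1, and by $4n^{-25}$ for $h\le r<n$. This proves the variance bound. Also, $|\sigma_L^2-\sigma_\ell^2|$ is at most the sum over $|r|<\ell$ of $|r|/L$ times these bounds. This proves (a).

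For (b), put $r_0=\lceil32h\max\{1,\ell/\psi(\ell)\}\rceil$. We first show that, for $|I|\le\ell$,
$$\|Y_I\|_8\le C\sqrt h,\qquad \|Y_I\|_j\le C\sqrt{jr_0}\quad(j\ge1).$$

For the first bound, split $I$ into residue classes modulo $h$ and expand the eighth power of a centered class sum. Each of the at most $n^8$ expectations is within $Cn^{-25}$ of its value under independence. A class of size $b$ therefore has $L^8$ norm at most $C\sqrt b$. Now sum over the classes, using the Minkowski and Cauchy–Schwarz inequalities.

For the second bound, use classes modulo $r_0$. If $tr_0\le\ell$, then
$$\alpha(tr_0)\le\exp\{-tr_0\psi(\ell)/(4\ell)\}\le e^{-8ht}.$$
Let $W$ be the centered sum over a class of size $b$. Lemma 5.2 and Hoeffding's lemma give $Ee^{\lambda W/3}\le e^{1+b\lambda^2/2}$ for $|\lambda|\le1$. Since $|W|\le2b$, it follows that $P(|W|>x)\le2e^{1-x^2/(18b)}$ for all $x>0$. Hence $\|W\|_j\le C\sqrt{jb}$, and we again sum over the classes.

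Now consider either sum in (b), and put $w=2h^5\ell/n$. Write $wW_s$ for the contribution of the intervals starting in $(s\ell,(s+1)\ell]$. Then
$$EW_s=0,\qquad |W_s|\le4\ell,\qquad \|W_s\|_4\le Ch,\qquad \|W_s\|_j\le Cjr_0 .$$
Take $\lambda=h^{-18}\psi(\ell)/\ell$. As $\psi(\ell)/\ell\le\psi(1)$, we have $\lambda\le Ch^{-18}$ and $\lambda r_0\to0$. Consequently
$$Ee^{\lambda W_s}\le1+\lambda^2E\big(W_s^2e^{\lambda|W_s|}\big)\le1+C\lambda^2h^2 .$$

Fix a residue class of $s$ modulo 3. Its variables depend on stretches of data at least $\ell$ apart. Let $e_s$ be the conditional mean of $e^{\lambda W_s}$ given the earlier variables of the class. By Lemma 5.1,
$$E|e_s-Ee^{\lambda W_s}|\le2\alpha(\ell)e^{4\lambda\ell}\le2e^{-0.24\psi(\ell)}.$$
Thus, outside an event of probability $2n^2e^{-0.24\psi(\ell)}$, every $e_s$ is at most $\exp(C\lambda^2h^2+1/n)$. The product $\prod_s(e^{\lambda W_s}/e_s)$ has mean one. With $x=h^{-10}/(3w)=n/(6h^{15}\ell)$, Markov's inequality gives
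$$P\Big(\sum_sW_s>x\Big)\le2n^2e^{-0.24\psi(\ell)}+\exp\{-\lambda x+C\lambda^2h^2n/\ell+1\}.$$
Here $\lambda^2h^2n/\ell=o(\lambda x)$, and $\lambda x\sim h\psi(\ell)/6$ by (4). So the last term is at most $e^{-\psi(\ell)}$. Applying this to both signs and the three classes proves (b). □

*Proof of Lemma 2.6.* We have
$$\varphi(w)=\frac14\int_{-1}^1(1-|t|)^2e^{iwt}\,dt,\qquad \varphi(w)\ge\frac{c}{1+w^2}. \tag{9}$$
The first formula gives the stated support of $\hat\rho$. For $r\ge1$, the function $t^r\{(1-|t|)^+\}^2$ is continuous, and its derivative has total variation $O(r^2)$. Two integrations by parts give $|\varphi^{(r)}(w)|\le Cr^2/(1+w^2)$. Hence $|\varphi^{(r)}|\le C_0^r\varphi$ for an absolute constant $C_0\ge1$. By Leibniz's rule,
$$|\rho_1^{(r)}|\le(C_0h^3)^r\rho_1=(R/3)^r\rho_1 .$$

For $w\in\mathbb R$, define a function on the circle of radius $R$ by
$$\chi_w(Re^{i\phi})=1+2\sum_{r\ge1}\frac{(-1)^r\rho_1^{(r)}(w)}{R^r\rho_1(w)}\cos r\phi .$$
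It is nonnegative because $2\sum_{r\ge1}3^{-r}=1$. By orthogonality, and because $\int\rho_1^{(r)}=0$ for $r\ge1$,
$$\rho_1(w)\,E_\zeta[\zeta_1^r\chi_w(\zeta_1)]=(-1)^r\rho_1^{(r)}(w)\quad(r\ge0),\qquad \int\chi_w(\zeta_1)\rho_1(w)\,dw=1 .$$
The first identity shows that
$$\mathcal K[M](w)=\rho(w)\,E_\zeta\Big[M(\zeta)\prod_{a=1}^d\chi_{w_a}(\zeta_a)\Big]$$
for monomials $M$. The formula extends to entire $M$ by uniform convergence on $\{|z|_\infty\le R\}$. Take absolute values, or negative parts of real parts, and integrate in $w$. The second identity then gives (6) for $\Gamma=1$. Convolution with a probability law increases neither integral, so (6) holds in general.

Finally, $e^{-C_0|w|}\le\varphi(w)/\varphi(0)\le12/w^2$. Hence
$$P(|\omega_a|>10/h^2)\le Ch(0.12)^h\le Cn^{-10}.$$
A union bound and (2) finish the proof. □

*Proof of Lemma 2.7.* **Step 1: quadratic forms.** For a real function $f$, let $\bar f$ be the pilot average of $f(\xi_i)$. For $L\le\ell$, let $v_L(f)$ be the average of $L^{-1}[\sum_{i\in I}\{f(\xi_i)-\bar f\}]^2$ over the $n_0$ circular intervals $I$ of length $L$ in the pilot. Consider the quadratic forms
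$$Q_j(f)=\frac1m\sum_{s\le j}\Big[\sum_{i\in B_s}\{f(\xi_i)-\bar f\}\Big]^2-\frac jk\sigma_\ell^2(f)\quad(1\le j\le k_+),$$
$$Q_L'(f)=v_L(f)-\sigma_L^2(f)\quad(1\le L\le\ell).$$
There are at most $n$ of them. We claim that, for each such form $Q$ and each fixed $f$ with $|f|\le1$,
$$P\big(|Q(f)|>Ch^{-19/2}\big)\le Cn^2e^{-0.24\psi(\ell)}. \tag{10}$$

First replace $\bar f$ by $Ef(\xi_1)$. Apply Lemma 2.5(b) with weights $1/k$ on the blocks, or with weights $1/n_0$ on the pilot intervals that do not wrap around. The intervals that wrap around account for $O(\ell^2/n_0)=O(h^{-29})$. So the modified form is $O(h^{-10})$ outside an event of the stated probability.

Next cut the pilot into consecutive intervals of length $\ell$, the last possibly shorter. Then
$$\sqrt\ell\,\{\bar f-Ef(\xi_1)\}=\sum_I\frac{\sqrt{\ell|I|}}{n_0}\,Y_I .$$
By Lemma 2.5(b), this has modulus at most $h^{-10}$ outside a second such event. Since $\sigma_L^2(f)\le Ch$, the Cauchy–Schwarz inequality shows that restoring $\bar f$ changes the form by $O(h^{-10}\sqrt h)$. This proves (10).

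For $|z|_\infty\le R$, define $f_z$ by $f_z(\xi_i)=z\cdot u(X_i)$. By (2), $|f_z|\le B:=Rh=O(h^4)$. Let $\Xi(z)$ be the maximum, over all the forms, of
$$|Q(\mathrm{Re}f_z)|,\qquad |Q(\mathrm{Im}f_z)|,\qquad |Q(\mathrm{Re}f_z+\mathrm{Im}f_z)|.$$
By polarization, the complex bilinear extensions of the forms satisfy $|Q(f_z)|\le5\Xi(z)$. By (10) and $\psi(\ell)\ge100\log n$, there is $a_n=Ch^{-3/2}$ such that
$$P(\Xi(z)>a_n)\le e^{-\psi(\ell)/5}\quad\text{for each fixed }z. \tag{11}$$

**Step 2: a deterministic bound.** We show that, for every sample, $|z|_\infty\le R$ and $j\le k_+$,
$$|D_j(z)-1|\le\exp\{C\Xi(z)+C/h\}-1. \tag{12}$$
Write $\Xi=\Xi(z)$ and $\delta=2B\ell/\sqrt m=O(h^{-13})$. Lemma 2.5(a) gives
$$|z\cdot\Sigma z|\le Ch^9,\qquad |\sigma_L^2(f_z)-z\cdot\Sigma z|\le Ch^{10}/L .$$
Also $|z\cdot y_i|\le\delta$ and $\sum_{i\le j}|z\cdot y_i|^2\le Ch^9+2\Xi$. Expanding each logarithm to second order yields
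$$\Big|\sum_{i\le j}\log(1+z\cdot y_i)-z\cdot S_j+\frac j{2k}\,z\cdot\Sigma z\Big|\le C\Xi+C/h. \tag{13}$$

To treat $M^*$, condition on the lengths of the bootstrap blocks, the last one being truncated. These lengths sum to $m$, and the blocks are conditionally independent. Let $V$ be the contribution to $z\cdot S^*$ of a block of length $L$, and put
$$b_L=E^*e^V\cdot\exp\{-L\,z\cdot\Sigma z/(2m)\}.$$
If $L\le\ell$, then
$$E^*V=0,\qquad |V|\le\delta,\qquad E^*V^2=\frac Lm\,v_L(f_z),\qquad E^*|V|^2\le\frac Lm(Ch^9+2\Xi).$$
Since $\log E^*e^V=\frac12E^*V^2+O(\delta E^*|V|^2)$, we obtain
$$|\log b_L|\le\frac Lm(C\Xi+C/h)+\frac{Ch^{10}}m .$$
If $L>\ell$, then $|V|\le2BL/\sqrt m$ gives $|b_L-1|\le e^{3BL/\sqrt m}-1$.

Let $\kappa$ be the number of blocks, and $\Lambda$ the total length of those longer than $\ell$. The inequality $|\prod b_i-1|\le\prod(1+|b_i-1|)-1$ gives
$$|M^*(z)e^{-z\cdot\Sigma z/2}-1|\le e^{C\Xi+C/h}\,E^*\exp\Big\{\frac{Ch^{10}\kappa}m+\frac{3B\Lambda}{\sqrt m}\Big\}-1. \tag{14}$$
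Now $\kappa-1$ is binomial with parameters $m-1$ and $p\le h^{-11}$, so $E^*e^{2Ch^{10}\kappa/m}=1+O(1/h)$. Also $\Lambda\le\sum_{i=1}^mL_i\mathbb I(L_i>\ell)$, where the $L_i$ are the independent geometric lengths. Since $6B/\sqrt m\le p/2$ and $p\ell\ge h^2$,
$$E^*e^{6B\Lambda/\sqrt m}\le(1+Ce^{-p\ell/2})^m=1+O(1/h).$$
By the Cauchy–Schwarz inequality, the expectation in (14) is $1+O(1/h)$. Finally, replacing $1-j/k$ by its positive part changes the exponent in (7) by at most $Ch^{-10}h^9$. Thus (13) and (14) prove (12).

**Step 3: averaging over the torus.** Let
$$\Omega_0=\big\{P_\zeta(\Xi(\zeta)>a_n)\le e^{-\psi(\ell)/10}\big\}.$$
By (11), Fubini's theorem and Markov's inequality, $P(\Omega_0^c)\le e^{-\psi(\ell)/10}$.

Fix a sample in $\Omega_0$. Then $\Xi(\zeta)$ is the largest modulus of at most $3n$ trigonometric polynomials $W$ of total degree at most two. For each of them, with norms taken in $\zeta$, Lemma 5.3 gives
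$$\|W\|_2^2\le a_n^2+\|W\|_4^2\,P_\zeta(|W|>a_n)^{1/2}\le a_n^2+9e^{-\psi(\ell)/20}\|W\|_2^2 .$$
So $\|W\|_2\le2a_n$ for large $n$. Lemma 5.3 now gives $\|W\|_s\le2a_ns$ for all integers $s\ge1$, and hence $E_\zeta e^{|W|/(4ea_n)}\le2$. By Jensen's inequality, for fixed $t>0$ and large $n$,
$$E_\zeta e^{t\Xi}\le(6n)^{4ea_nt}=1+O(h^{-1/2}).$$
With (12), this proves the first bound in (8) and shows that $E_\zeta|D_j|^2\le4$. By (12) again, $\mathrm{Re}\,D_j\ge0$ wherever $\Xi\le a_n$. The Cauchy–Schwarz inequality gives the second bound in (8). □

*Proof of Theorem 2.1.* Write $\theta=Eu(X_0)$ and $\mu=\sqrt m(\theta-\bar u)$. Then $\mu$ is $\mathcal F_0$-measurable and $\tilde G_n=\mathsf T(Z-\mu)$. In this proof $\|\cdot\|_1$ is the norm of $L^1(\mathbb R^d)$. By the Poisson tail bound and (4),
$$P(|N-k|>h^{-10}k)\le2\exp(-h^{-20}k/3)\le e^{-\psi(\ell)}. \tag{15}$$

(a) It suffices to bound $E\|E(\tilde q\mid\mathcal F_0)-q^*(\cdot-\mu)\|_1$. Write
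$$E(y_j\mid\mathcal F_{j-1})=\mu/k+\delta_j .$$
Each block is preceded by a gap of length $g\ge h$. So Lemmas 2.4 and 5.1 give
$$R\sum_{j\le k_++1}E|\delta_j|_1\le2Rnd\,\alpha(g)\le e^{-\psi(g)/5}. \tag{16}$$

Define decreasing events
$$\mathcal E_j=\{E_\zeta|D_i(\zeta)|\le2\text{ for }0\le i\le j\}\in\mathcal F_j\quad(j\le k_+),\qquad \mathcal E_j=\emptyset\quad(j>k_+).$$
By Lemma 2.7, $\Omega_0\subset\mathcal E_{k_+}$. Put $A_j(z)=E(\Pi_j(z)\mathbb I_{\mathcal E_j}\mid\mathcal F_0)$, which is zero for $j>k_+$. Conditioning on $\mathcal F_{j-1}$ gives
$$A_j=(1+z\cdot\mu/k)A_{j-1}+r_j,$$
where
$$r_j=E\big(\Pi_{j-1}\mathbb I_{\mathcal E_{j-1}}\,z\cdot\delta_j-\Pi_j\mathbb I_{\mathcal E_{j-1}\setminus\mathcal E_j}\,\big|\,\mathcal F_0\big)$$
for $j\le k_++1$, and $r_j=0$ for larger $j$. Apply (7) with index $j-1$, then (6), and note that $|1+\zeta\cdot y_j|\le2$. This yields
$$E\|\mathcal K[M^*r_j]\|_1\le2R\,E|\delta_j|_1+4P(\mathcal E_{j-1}\setminus\mathcal E_j). \tag{17}$$

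Let $\pi_j(s)=e^{-ks}(ks)^j/j!$ and $\Phi(s)=\sum_j\pi_j(s)A_j$. Then
$$\Phi'(s)=k\sum_{j\ge0}\pi_j(s)(A_{j+1}-A_j)=(z\cdot\mu)\Phi(s)+k\sum_{j\ge1}\pi_{j-1}(s)r_j .$$
Solving this equation gives the stopped form of (1):
$$\Phi(1)=e^{z\cdot\mu}\mathbb I_{\mathcal E_0}+\sum_{j=1}^{k_++1}\int_0^1k\pi_{j-1}(s)\,e^{(1-s)z\cdot\mu}\,r_j\,ds .$$
Multiply by $M^*$ and apply $\mathcal K$. The left side becomes $E(q\mathbb I_{\mathcal E_N}\mid\mathcal F_0)$. The exponential factors become translations, which preserve $L^1$ norms. Moreover, $\int_0^1k\pi_{j-1}(s)\,ds=P(N\ge j)$. Hence (17) gives
$$E\big\|E(q\mathbb I_{\mathcal E_N}\mid\mathcal F_0)-q^*(\cdot-\mu)\big\|_1\le2R\sum_{j\le k_++1}E|\delta_j|_1+5P(\Omega_0^c)+4P(N>k_+). \tag{18}$$

It remains to replace $q\mathbb I_{\mathcal E_N}$ by $\tilde q$. By (6) and (7), we always have $\|\tilde q-q\mathbb I_{\mathcal E_N}\|_1\le3$. On $\Omega_0\cap\{N\le k_+\}$ the indicator is one, and (6)–(8) give
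$$\|\tilde q-q\|_1\le2\int q^-\le4e^{-\psi(\ell)/20}. \tag{19}$$
Combining (15), (16), (18) and (19), the required expectation is at most $Ce^{-\psi(g)/20}$. This is at most $\varepsilon_n$ for large $n$.

(b) The assertion about $\omega$ is part of Lemma 2.6. For $A\subset\{1,\dots,n\}$, the quantity $E|\sum_{i\in A}\{u(X_i)-\theta\}|_2^2$ is the average of $\mathrm{Var}\sum_{i\in A}e\cdot u(X_i)$ over $e\in\{-1,1\}^d$. It is at most $Ch^3|A|$, by (2) and Lemma 2.5(a). Hence $\mathrm{tr}\,\Sigma\le Ch^3$ and
$$E\Big|\mathsf T\sum_{i\in A}\{u(X_i)-\theta\}\Big|_\infty^2\le Ch^4|A|. \tag{20}$$

Work on $\Omega_0\cap\{|N-k|\le h^{-10}k\}$, whose probability tends to one. By (6)–(8) and (19), $\tilde q$ is within $o(1)$ in $L^1$ of the conditional density of $S_N+W+\omega$. Here $W$ is independent of $\omega$ and centered Gaussian with covariance $(1-N/k)^+\Sigma$. By (2), the mean square of $|\mathsf TW|_\infty$ is $O(h^{-6})$. Thus $\tilde G_n=\mathsf T(S_N-\mu)+o_P(1)$ in the maximum norm.

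Let $A$ be the union of the first $N$ blocks. Then
$$S_N-\mu=m^{-1/2}\sum_{i\in A}\{u(X_i)-\theta\}+(N/k-1)\mu .$$
By (20), $|\mathsf T\mu|_\infty=O_P(h^{9/2})$, so the last term is negligible. The set $A$ is independent of the data and omits $O(n/h^5)$ indices. By (20), including them changes the image of the first term under $\mathsf T$ by $O_P(h^{-1/2})$. Therefore
$$\sqrt n(\tilde F_n-F)=(n/m)G_n+o_P(1).$$
Since $n/m=1+O(h^{-5})$ and $|G_n|_\infty=O_P(h^2)$ by (20), part (b) follows.

(c) On $\Omega_0$, (6)–(8) with $j=0$ show that $q^*$ is within $Ch^{-1/2}$ in $L^1$ of the nonrandom density $\mathcal K[e^{z\cdot\Sigma z/2}]$. So $\nu_n^*$ is within $o_P(1)$ of its mean in total variation. By (a), that mean is within $\varepsilon_n$ of $\mathcal L(\tilde G_n)$. □

*Proof of Theorem 2.2.* Let $s(x)=1$ on $[0,1/2]$ and $s(x)=-1$ on $(1/2,1]$. For $0\le v<1$, let $F^v$ be the distribution function with density $1+vs$, and let $P_v$ denote independent sampling from $F^v$. The events
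$$E_v=\{F^v(t)\le U_n(t)\text{ for all }t\in\mathcal T_n\}$$
decrease in $v$. Let $\epsilon$ be the supremum in the theorem, and put $v_1=3A/\sqrt n$.

Since $F^v(1/2)=(1+v)/2$, condition (5) gives $c_0>0$ with $P_0(E_{v_1})\le\tau-3c_0$ for large $n$. We may assume $\epsilon\le c_0$. Then
$$P_0(E_0\setminus E_{v_1})\ge2c_0. \tag{21}$$

For a constant $C$ to be chosen, put
$$L=\lceil C\sqrt n\rceil,\qquad \Delta=\tfrac12\min\{n^{-1/2},e^{-\psi(C\sqrt n)}\}.$$
Let $b_j$, $j\in\mathbb Z$, be independent Bernoulli variables with mean $\eta$, where $1-(1-\eta)^L=2\Delta$. For large $n$, $\eta\le4\Delta/L$. With further independent uniform variables $V_i$, and $0\le v\le v_1$, define
$$J_i=\max_{i-L<j\le i}b_j,\qquad X_i=(F^{v+J_i/2})^{-1}(V_i).$$
This sequence is stationary with marginal $F^{v+\Delta}$. It is associated, being a nondecreasing function of the independent variables $V_i$ and $-b_j$ [5]. Conditioning on the $J_i$ shows that its covariance in (A1) is at most $2\Delta\le e^{-\psi(r)}$ for $1\le r<L$. The covariance is zero for $r\ge L$. Thus the sequence satisfies (A1), and $E_{v+\Delta}$ has probability at least $\tau-\epsilon$ under its law.

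Its first $n$ terms coincide with a $P_v$-sample except with probability at most $(n+L)\eta\le8n\Delta/L$. Since also $P_v(E_v)\le\tau+\epsilon$,
$$P_v(E_v\setminus E_{v+\Delta})\le2\epsilon+8n\Delta/L\qquad(0\le v\le v_1). \tag{22}$$

The event $|\sum_{i\le n}s(X_i)|\le\sqrt{n/c_0}$ has $P_0$-probability at least $1-c_0$. On it, for all $v\le v_1$,
$$\frac{dP_v}{dP_0}\ge\exp\Big\{v\sum_{i\le n}s(X_i)-nv^2\Big\}\ge c_1,$$
where $c_1>0$ depends only on $A$ and $c_0$. Sum (22) over $v=j\Delta$ with $0\le j<\lceil v_1/\Delta\rceil$. By (21),
$$c_0c_1\le\frac{3A+1}{\sqrt n\,\Delta}\Big(2\epsilon+\frac{8n\Delta}L\Big)\le\frac{2(3A+1)\epsilon}{\sqrt n\,\Delta}+\frac{8(3A+1)}C .$$
Choose $C$ so that the last term is at most $c_0c_1/2$. Then $\epsilon\ge c\sqrt n\,\Delta$, as required. □

*Proof of Corollary 2.3.* Use the grid $\{1/2\}$, $h=\lceil(\log n)^{2/\gamma}\rceil$ and $p=n^{-1/4}$. Then $\varepsilon_n\le\exp(-n^{\gamma/2}/\log^{45}n)$ for large $n$. Let $U_n=\tilde F_n(1/2)-c^*/\sqrt m$, where $c^*$ is the $(1-\tau)$-quantile of $\nu_n^*$. Theorem 2.1(a) bounds its coverage error.

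The indicator covariances are summable by the proof of Lemma 2.4, so $G_n(1/2)$ has bounded variance. By Theorem 2.1(b) and (c), both $\tilde G_n$ and $c^*$ are $O_P(1)$. This proves (a). Part (b) follows from Theorem 2.2, since root-$n$ tightness implies (5). □

*Proof of Theorem 3.1.* Since $F$ is nondecreasing, the band covers $F$ on $\mathbb R$ if and only if $|\tilde G_n|_\infty\le c^*$. As $\nu_n^*$ has a density, (a) follows from Theorem 2.1(a).

For (b), note that (A2) gives $\psi(n^{1/60})\ge100\log n$, so $e^{-\psi(r)}=O(r^{-5})$. For continuous $F$, it is known that $G_n$ converges weakly to a centered Gaussian process $G$, with paths uniformly continuous for $|F(s)-F(t)|$, in either of two cases:

- association with $\mathrm{Cov}(F(X_0),F(X_r))=O(r^{-b})$, $b>4$ [12];
- strong mixing at rate $O(r^{-b})$, $b>1$ [19, Theorem 7.2].

The mesh condition and Theorem 2.1(b) therefore give $|\tilde G_n|_\infty\to\sup_t|G(t)|$ in law. The support of a centered Gaussian measure is a linear space, so this limit has support $[0,\infty)$ and a unique $\tau$-quantile. Theorem 2.1(c) now gives $c^*\to c_\tau$ in probability. Asymptotic equicontinuity gives $\max_a\{F_n(t_{a+1})-F_n(t_a)\}=o_P(n^{-1/2})$. Together with Theorem 2.1(b), this proves (b). □

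*Proof of Theorem 3.2.* The variable $X_i'\in\{0,1,2\}$ is a nondecreasing function of $(X_i,-V_i)$. In the mixing case, $\{X_i'\}$ inherits the mixing bound. In the associated case it is associated, and conditioning on the $V_i$ gives $\mathrm{Cov}(X_0',X_r')\le4\sup H_r$ for $r\ge1$. So Lemma 2.4, and hence Theorem 2.1, hold for $\{X_i'\}$.

Let $F'$ be the distribution function of $X_0'$, and let $v=M_F(x)/(b-x)$. Then $1-F'(1)=v\{1-F'(0)\}$. Thus $M_F(x)\in\mathcal I_n$ if and only if $|v\tilde G_n'(0)-\tilde G_n'(1)|\le c^*(v)$, and Theorem 2.1(a) gives the coverage bound. As in the proof of Corollary 2.3, $\sup_{v\in[0,1]}c^*(v)=O_P(1)$. Since $1-\tilde F_n'(0)\to1-F(x)>0$ in probability, the diameter bound follows. □

## 5. Appendix

The strong mixing coefficient of two $\sigma$-fields $\mathcal G,\mathcal H$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal G$ and $B\in\mathcal H$.

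**Lemma 5.1** (see [19])**.** *Let $\mathcal G,\mathcal H$ have strong mixing coefficient $\alpha$. If $U\in[0,a]$ is $\mathcal G$-measurable and $V\in[0,b]$ is $\mathcal H$-measurable, then*
$$|\mathrm{Cov}(U,V)|\le ab\,\alpha,\qquad E|E(V\mid\mathcal G)-EV|\le2b\,\alpha .$$

The next lemma is a form of the Cantor-set blocking of Merlevède, Peligrad and Rio [14]. We include a proof of the version used here.

**Lemma 5.2.** *Let $W_1,\dots,W_b$ be centered with $|W_j|\le2$, and let $h\ge\log_2(2b)$. Suppose that the strong mixing coefficient between $(W_i)_{i\le j}$ and $(W_i)_{i\ge j+t}$ is at most $e^{-8ht}$ for all $j$ and all $t\ge1$. Then*
$$E\exp\Big(\frac13\sum_jW_j\Big)\le e\prod_jEe^{W_j}.$$

*Proof.* Let $H\ge1$ be minimal with $2^H\ge b$, so that $H\le h$. Put $W_j=0$ outside $[1,b]$. Let $\mathcal C_0$ be a single integer, and let $\mathcal C_{s+1}$ consist of two copies of $\mathcal C_s$, one after the other, at distance $\lfloor2^s/H\rfloor+1$. Then $\mathcal C_H$ has $2^H$ points and spans $n_H\le\frac32\,2^H$ integers.

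Let $U,V$ be the exponentials of the sums of $W_j$ over the two halves of a translate of $\mathcal C_{s+1}$. By Lemma 5.1,
$$\mathrm{Cov}(U,V)\le\exp\{4\cdot2^s-8h(\lfloor2^s/H\rfloor+1)\}\le e^{-4h}\le2^{-H}.$$
Since $EU,EV\ge1$, this gives $E(UV)\le(1+2^{-H})EU\,EV$. Fewer than $2^H$ such splittings give
$$E\exp\Big(\sum_{j\in\mathcal C}W_j\Big)\le e\prod_{j=1}^bEe^{W_j}$$
for every translate $\mathcal C$ of $\mathcal C_H$.

Choose $\mathcal C$ uniformly among the $n_H+b-1$ translates whose span meets $[1,b]$. Each $j\in[1,b]$ belongs to $\mathcal C$ with the same probability $\beta=2^H/(n_H+b-1)\ge1/3$. By Jensen's inequality, the bound holds for $E\exp(\beta\sum_jW_j)$. This quantity is nondecreasing in $\beta\ge0$, because the sum is centered. □

**Lemma 5.3** ([21])**.** *Let $W$ be a trigonometric polynomial on the $d$-dimensional torus whose frequencies $j\in\mathbb Z^d$ satisfy $|j|_1\le2$. Under the uniform law, $\|W\|_s\le(s-1)\|W\|_2$ for all $s\ge2$.*

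Indeed, Weissler proved that the operator $e^{ij\phi}\mapsto r^{|j|}e^{ij\phi}$ is a contraction from $L^2$ to $L^s$ of the circle for $r=(s-1)^{-1/2}$. By Minkowski's inequality its tensor powers are contractions as well. The lemma then follows from Parseval's identity.

## References

[1] D. W. K. Andrews, *The block–block bootstrap: improved asymptotic refinements*, Econometrica **72** (2004), 673–700.

[2] R. R. Bahadur and L. J. Savage, *The nonexistence of certain statistical procedures in nonparametric problems*, Ann. Math. Statist. **27** (1956), 1115–1122.

[3] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead, *Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes*, J. R. Stat. Soc. Ser. B **68** (2006), 333–382.

[4] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, *Differential privacy under continual observation*, Proc. 42nd ACM Symposium on Theory of Computing (2010), 715–724.

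[5] J. D. Esary, F. Proschan, and D. W. Walkup, *Association of random variables, with applications*, Ann. Math. Statist. **38** (1967), 1466–1474.

[6] F. Götze and H. R. Künsch, *Second-order correctness of the blockwise bootstrap for stationary observations*, Ann. Statist. **24** (1996), 1914–1933.

[7] P. Hall and M. A. Martin, *On bootstrap resampling and iteration*, Biometrika **75** (1988), 661–671.

[8] E. Hwang, *Weak convergence for stationary bootstrap empirical processes of associated sequences*, J. Korean Math. Soc. **58** (2021), 237–264.

[9] Y. Koike, *High-dimensional bootstrap and asymptotic expansion*, arXiv:2404.05006.

[10] S. M. S. Lee and P. Y. Lai, *Improving coverage accuracy of block bootstrap confidence intervals*, arXiv:0804.4361.

[11] M. Lou, G. Bresler, and A. Pananjady, *Computationally efficient reductions between some statistical models*, preprint, 2024.

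[12] S. Louhichi, *Weak convergence for empirical processes of associated sequences*, Ann. Inst. H. Poincaré Probab. Statist. **36** (2000), 547–567.

[13] D. L. McLeish, *Dependent central limit theorems and invariance principles*, Ann. Probab. **2** (1974), 620–628.

[14] F. Merlevède, M. Peligrad, and E. Rio, *Bernstein inequality and moderate deviations under strong mixing conditions*, High Dimensional Probability V, IMS Collections **5** (2009), 273–292.

[15] C. M. Newman, *Asymptotic independence and limit theorems for positively and negatively dependent random variables*, IMS Lecture Notes Monogr. Ser. **5** (1984), 127–140.

[16] M. Peligrad, *On the blockwise bootstrap for empirical processes for stationary sequences*, Ann. Probab. **26** (1998), 877–901.

[17] D. N. Politis and J. P. Romano, *The stationary bootstrap*, J. Amer. Statist. Assoc. **89** (1994), 1303–1313.

[18] D. N. Politis and J. P. Romano, *Limit theorems for weakly dependent Hilbert space valued random variables with applications to the stationary bootstrap*, Statist. Sinica **4** (1994), 461–476.

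[19] E. Rio, *Théorie asymptotique des processus aléatoires faiblement dépendants*, Springer, Berlin, 2000.

[20] Q. M. Shao and H. Yu, *Weak convergence for weighted empirical processes of dependent sequences*, Ann. Probab. **24** (1996), 2098–2127.

[21] F. B. Weissler, *Logarithmic Sobolev inequalities and hypercontractive estimates on the circle*, J. Funct. Anal. **37** (1980), 218–234.

[22] H. Yu, *A Glivenko–Cantelli lemma and weak convergence for empirical processes of associated sequences*, Probab. Theory Related Fields **95** (1993), 357–370.
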